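# A Short Convergence Proof for Variance-Reduced Zeroth-order Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns nonconvex-strongly convex bilevel problems that are accessible only through sampled function values. The paper that introduced the single-loop method VRZSBO states query complexities $\mathcal O(d\sqrt n\,\kappa^4\epsilon^{-2})$ for finite sums and $\mathcal O(d\sigma\kappa^8\epsilon^{-3})$ in expectation, where $d=d_1+d_2$ and $\kappa$ is the condition number. We give a short, self-contained proof of both bounds, with $\kappa^7$ in the second. One tracking lemma is applied to each of the two inner variables, and the results are substituted into the outer descent inequality. No joint Lyapunov function is needed. We use larger inner step sizes than the original statement, and we show that its descent inequality is false for step sizes of the printed orders.

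## 1 Introduction

A bilevel problem minimizes an upper-level function over the solutions of a lower-level problem:
$$\min_{x\in\mathbb R^{d_1}}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y).$$
Here $g$ is strongly convex in $y$, and $f=\mathbb E f(\cdot;\xi)$, $g=\mathbb E g(\cdot;\xi)$, where $\xi$ collects the samples for both functions. In the *finite sum case*, $\xi$ is uniform on $n$ values. In the *expectation case*, its distribution is arbitrary. Implicit differentiation gives
$$\nabla\Phi(x)=\big(\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf\big)(x,y^*(x)).\tag{1}$$

The paper *Provable Faster Zeroth-order Method for Bilevel Optimization*, called the *source* below, estimates (1) by finite differences and variance reduction. Its Theorems 1 and 2 bound the number of function queries needed to reach $\mathbb E\|\nabla\Phi\|^2\le\epsilon^2$. These are the bounds we reprove.

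### 1.1 Key Problem: Feedback Between Steps and Errors

The error of a variance-reduced estimator grows with the step lengths, and each step contains that error. Lyapunov proofs control this feedback for all variables at once, by finding weights and step sizes that satisfy a coupled system of inequalities.

We treat one variable at a time. Each inner variable performs projected gradient descent on a moving strongly convex function $q_t$ with minimizer $u_t^*$. Since $q_t(u_t^*)\le q_t(u_{t+1}^*)$, the gaps $G_t=q_t-q_t(u_t^*)$ satisfy
$$G_{t+1}(u)-G_t(u)\le(q_{t+1}-q_t)(u)-(q_{t+1}-q_t)(u_{t+1}^*).\tag{2}$$
The right side is controlled by $\nabla q_{t+1}-\nabla q_t$ alone. This yields a lemma that bounds the motion of a variable by the motion of the variables driving it. Its conclusion for the first inner variable is then its input for the second.

### 1.2 Related Work

VRZSBO combines the auxiliary-variable scheme of (Arbel and Mairal, 2022; Dagréou et al., 2022), the gradient differences of (Yang et al., 2023), and the PAGE estimator (Li et al., 2021). PAGE was used for bilevel problems by (Chu et al., 2024).

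The closest analysis is (Ying et al., 2026). For gradient oracles, it obtains the exponents $\kappa^4$ and $\kappa^7$ using function gaps, a warm start, and step sizes of the same orders as ours. We claim no novelty for these. That proof has separate lemmas for the two inner variables. The second needs projection optimality at two test points and a cancellation identity for the moving Hessian. The pieces are then joined under five coupled inequalities. Lemma 3 below replaces both lemmas, and substitution replaces the coupled system. Their framework also covers other estimators and mean-square smoothness, which we do not discuss.

Other ingredients also have precedents. (Zhou et al., 2026) work with unsquared error norms in the deterministic case. (Li et al., 2024) use the small-gain theorem to prove linear convergence of a bilevel method, and our last step is of that type. (Cutler et al., 2021) control function gaps of moving objectives through gradient drift.

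Table 1: Analyses of single-loop methods. The last three rows assume a warm start for $y$.

| Analysis | Oracle | Structure of proof | Finite sum | Expectation |
|---|---|---|---|---|
| Source (as stated) | 0th | six-term Lyapunov function | $\kappa^4$ | $\kappa^8$ |
| (Zhou et al., 2026) | Hessian-vector | unrolled error recursions | $\kappa^5$ (deterministic) | – |
| (Ying et al., 2026) | 1st | four-part Lyapunov function | $\kappa^4$ | $\kappa^7$ |
| This paper | 0th | one tracking lemma, used twice | $\kappa^4$ | $\kappa^7$ |

The contributions are:

- A single proof of both complexity bounds, given in full in Appendices A–C.
- An example showing that the source's step sizes need correction. The convergence proof does not use it.

## 2 Preliminaries

**Notation.** We write $c=(x,y)$, $w=(c,z)$ and $d=d_1+d_2$. Norms are Euclidean or operator norms, and $\mathbb B(r)$ is the closed ball of radius $r$ about $0$. For a random sequence $u=(u_t)$, put
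$$Du_t=u_{t+1}-u_t,\qquad \|u\|_T=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|u_t\|^2\Big)^{1/2}.$$
This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities apply. In our results, $\mathcal O$ hides only absolute constants.

**Assumption 1** (Basic assumptions). The function $g(x,\cdot)$ is $\mu$-strongly convex. The gradients $\nabla f,\nabla g$ are $L$-Lipschitz, $\nabla^2g$ is $\rho$-Lipschitz, $\|\nabla_yf\|\le C_f$, and $\inf\Phi>-\infty$.

**Assumption 2** (Stochastic case). Assumption 1 holds for the sample functions. The sample versions of $\nabla_xf$, $\nabla_yf$, $\nabla_yg$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ have mean squared error at most $\sigma^2$, where $\sigma>0$.

**Remark 1.** These are the source's assumptions, and they are in force throughout. We set
$$\ell=\max\{L,\rho,C_f\},\qquad\kappa=\ell/\mu\ge1,\qquad r=C_f/\mu\le\kappa.$$
The source writes $L_{\max}=\max\{L,\rho\}$ and counts $r$ as $\mathcal O(L_{\max}/\mu)$. Under that convention, $\ell=\mathcal O(L_{\max})$.

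## 3 The Algorithm and Its Analysis

### 3.1 General Framework

The quadratic $R(c,z)=\frac12z^\top\nabla^2_{yy}g(c)z-z^\top\nabla_yf(c)$ has minimizer $z^*(c)=[\nabla^2_{yy}g(c)]^{-1}\nabla_yf(c)$, which lies in $\mathbb B(r)$. The exact search directions are
$$h_y(w)=\nabla_yg(c),\qquad h_z(w)=\nabla^2_{yy}g(c)z-\nabla_yf(c),\qquad h_x(w)=\nabla_xf(c)-\nabla^2_{xy}g(c)z.$$
We always take $z\in\mathbb B(r)$. Since $L+\rho r\le2\ell\kappa$, these directions and their sample versions satisfy
$$\|h_i(w)-h_i(w')\|\le\begin{cases}\ell\|c-c'\|,&i=y,\\ 2\ell\kappa\|c-c'\|+\ell\|z-z'\|,&i=x,z.\end{cases}\tag{3}$$

The following consequence is standard (Ghadimi and Wang, 2018). Appendix A includes its proof.

**Lemma 1.** *The function $\Phi$ is $8\ell\kappa^3$-smooth, and*
$$\|h_x(w)-\nabla\Phi(x)\|\le4\ell\kappa^2\|y-y^*(x)\|+\ell\|z-z^*(c)\|.$$

### 3.2 Estimate Gradients and Matrix-Vector Products

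Let $\hat\nabla$ replace each partial derivative by a forward difference with increment $\nu>0$. Put $\delta=L\sqrt d\,\nu/2$ and $\tau=(2/r)\sqrt{\delta/\rho}$. Define $\hat h_i$ from $h_i$ by replacing gradients with $\hat\nabla$, and the products $\nabla^2_{jy}g(c)z$, for $j\in\{x,y\}$, with
$$\big(\hat\nabla_jg(x,y+\tau z)-\hat\nabla_jg(x,y)\big)/\tau.$$
A sample direction $\hat h_i(w;\xi)$ costs $\mathcal O(d)$ queries. By linearity, its mean is $\hat h_i(w)$.

**Lemma 2** (Estimation error). *For $f,g$ and for each sample, $\|\hat h_i-h_i\|\le\beta_i$, where $\beta_y=\delta$ and $\beta_x=\beta_z=\delta+2\kappa\sqrt{\ell\delta}$.*

The proof is in Appendix B.

### 3.3 Algorithm Design

**Algorithm 1** (VRZSBO). Start from $x_0$, $y_0$ and $z_0\in\mathbb B(r)$. For $i\in\{x,y,z\}$, let $v_{i,0}$ be the average of $\hat h_i(w_0;\xi)$ over $B$ samples. For $t=0,\dots,T-1$, set
$$x_{t+1}=x_t-\eta_xv_{x,t},\qquad y_{t+1}=y_t-\eta_yv_{y,t},\qquad z_{t+1}=\operatorname{Proj}_{\mathbb B(r)}(z_t-\eta_zv_{z,t}),$$
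$$v_{i,t+1}=\begin{cases}\frac1B\sum_{k=1}^B\hat h_i(w_{t+1};\xi_k)&\text{with probability }p,\\[2pt] v_{i,t}+\frac1b\sum_{k=1}^b\big[\hat h_i(w_{t+1};\xi_k)-\hat h_i(w_t;\xi_k)\big]&\text{otherwise.}\end{cases}$$
Output $\hat x$, drawn uniformly from $x_0,\dots,x_{T-1}$.

Batches consist of fresh independent samples, except that the large batch in the finite sum case is the full data set. The three estimators may share coins and batches. Put $\bar\sigma=0$ in the finite sum case and $\bar\sigma=\sigma/\sqrt B$ otherwise.

We allow $y_0$ to be random and square integrable. By (3), Lemma 2, Assumption 2 and induction, all iterates and estimates are then square integrable.

### 3.4 Convergence Analysis

**Inner Iteration Analysis.** The next lemma serves for both $y$ and $z$. It is proved in Appendix C.1.

**Lemma 3** (Tracking). *Let $K$ be closed and convex. Let $q_t$ be random $C^2$ functions with $\mu I\preceq\nabla^2q_t\preceq\ell I$, minimizers $u_t^*\in K$, and $\sup_K\|\nabla q_{t+1}-\nabla q_t\|\le a_t$. For $u_0\in K$ and $0<\eta\le1/(12\ell)$, let*
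$$u_{t+1}=\operatorname{Proj}_K\big(u_t-\eta(\nabla q_t(u_t)+e_t)\big).$$
*Put $G=\mathbb E[q_0(u_0)-q_0(u_0^*)]$. If $\|e\|_T\le\ell\|Du\|_T+\|a\|_T+N<\infty$ for some $N\ge0$, then*
$$\max\big\{\|Du\|_T,\ \eta\mu\|u-u^*\|_T\big\}\le12\Big(\frac{\|a\|_T}{\mu}+\eta N+\sqrt{\frac{\eta G}{T}}\Big).$$

The PAGE recursion supplies the hypothesis on $e$, as shown in Appendix B.

**Lemma 4** (Variance). *Let $p=1/b$ and $e_{i,t}=v_{i,t}-h_i(w_t)$. Put $N_y=4\beta_y+\bar\sigma$ and $N_z=4\beta_z+2\kappa\bar\sigma$. Then*
$$\|e_y\|_T\le\ell\|Dc\|_T+N_y,\qquad \max\{\|e_x\|_T,\|e_z\|_T\}\le2\ell\kappa\|Dc\|_T+\ell\|Dz\|_T+N_z.$$

**Outer Iteration Analysis.** Let $G_y=\mathbb E[g(x_0,y_0)-\min_yg(x_0,y)]$, and fix any
$$\Delta\ge\Phi(x_0)-\inf\Phi+\kappa^2G_y+\ell.$$

**Proposition 1.** *Let $p=1/b$, $\eta_y=\eta_z=\eta\le1/(12\ell)$ and $0<\eta_x\le\eta/(1600\kappa^4)$. With $C=20000$, every $T\ge1$ satisfies*
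$$\|\nabla\Phi(x)\|_T\le C\Big(\sqrt{\frac{\Delta}{\eta_xT}}+\kappa^3\bar\sigma+\kappa^3\delta+\kappa^2\sqrt{\ell\delta}\Big).\tag{4}$$

For $0<\epsilon\le\ell$, put $\bar\epsilon=\epsilon/(4C)$ and choose
$$\eta_y=\eta_z=\frac1{12\ell},\qquad\eta_x=\frac{\eta_y}{1600\kappa^4},\qquad\delta\le\frac{\bar\epsilon^2}{\ell\kappa^4},\qquad p=\frac1b.\tag{5}$$

**Theorem 1** (Finite sum case). *Use (5) with $B=n$ and $b=\lceil\sqrt n\rceil$. For every $T\ge1$,*
$$\frac{\eta_x}2\sum_{t<T}\big(\mathbb E\|\nabla\Phi(x_t)\|^2-2\epsilon^2\big)\le C^2\Delta.\tag{6}$$
*For $T=\lceil\Delta/(\eta_x\bar\epsilon^2)\rceil$, we have $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$, and the expected number of function queries is*
$$\mathcal O\big(d\sqrt n\,\ell\Delta\kappa^4\epsilon^{-2}+dn\big).$$

**Theorem 2** (Expectation case). *Use (5) with $b=\lceil\kappa^3\sigma/\bar\epsilon\rceil$ and $B=b^2$. Then (6) holds, and the same $T$ gives $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$. The expected number of function queries is*
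$$\mathcal O\big(d\sigma\ell\Delta\kappa^7\epsilon^{-3}+d(\ell\Delta\kappa^4+\sigma^2\kappa^6)\epsilon^{-2}\big).$$
*The first term dominates when $\epsilon\le\min\{\sigma\kappa^3,\ell^2\kappa/\sigma\}$.*

The factor $\kappa^2$ in $\Delta$ can be removed at no extra order of cost.

**Corollary 1** (Arbitrary initial point). *Given any $\tilde y$, run only the $y$-recursion from $\tilde y$ for $T_0=\lceil\kappa^4\rceil$ steps, with $x=x_0$ fixed. Draw $y_0$ uniformly from the iterates with indices $0,\dots,T_0-1$. Then both theorems hold, including these queries, with*
$$\Delta=\mathcal O\big(\Phi(x_0)-\inf\Phi+\ell\|\tilde y-y^*(x_0)\|^2+\ell\big).$$

These four statements are proved in Appendices C.2 and C.3.

## 4 Discussion

### 4.1 Comparison with the Source's Bounds

The source suppresses initial errors in its complexities. If the initial objective gap and $\|\tilde y-y^*(x_0)\|$ are $\mathcal O(1)$ and $L_{\max}\ge1$, Corollary 1 gives $\ell\Delta=\mathcal O(L_{\max}^2)$. Theorem 1 then reads $\mathcal O(d\sqrt nL_{\max}^2\kappa^4\epsilon^{-2}+dn)$, exactly the bound in the source's full statement (its Theorem E.1). The leading term of Theorem 2 becomes $d\sigma L_{\max}^2\kappa^7\epsilon^{-3}$, against $d\sigma L_{\max}^4\kappa^8\epsilon^{-3}$ there. Without the initial phase, both theorems hold with the weighted gap $\kappa^2G_y$ in $\Delta$.

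### 4.2 Discussion on the Step Sizes

The source allows $\eta_y,\eta_z$ of order $\kappa^{-1}$ and $\eta_x$ of order $\kappa^{-4}$. It asserts a one-step decrease of a potential $\psi_t$. Summing that assertion gives (6) with $\psi_0-\inf\Phi$ on the right. We prove this summed form under (5), because for the printed step sizes it fails with any finite right side.

**Proposition 2.** *Fix $\alpha_x,\alpha_y,\alpha_z>0$, and let $\eta_x=\alpha_x\kappa^{-4}$, $\eta_y=\alpha_y\kappa^{-1}$, $\eta_z=\alpha_z\kappa^{-1}$. Let $\delta\to0$ as $\epsilon\to0$. For every sufficiently large $\kappa$, there is an instance with $n=d_1=d_2=1$ and $L=\rho=C_f=2$ on which, from almost every initial point, the left side of (6) has no upper bound uniform in $T$ and small $\epsilon$.*

The proof is in Appendix D. One gap in the source's argument is that $z_t^*$ means $z^*(x_t,y_t)$ in its Lemma E.6, but $z^*(x_t,y^*(x_t))$ in its Lemma E.15.

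## 5 Conclusion

With corrected inner step sizes, both complexity bounds for VRZSBO follow from one tracking lemma, applied first to $y$ and then to $z$. Finite differences and large-batch sampling enter only through the additive terms $N_y$ and $N_z$, so the same argument covers both sampling models.

## A Useful Lemmas

**Lemma A.1** (Inexact descent). *Let $q$ be $(1/\eta)$-smooth, $K$ closed and convex, and $u\in K$. If $u+s=\operatorname{Proj}_K(u-\eta(\nabla q(u)+e))$, then*
$$q(u+s)\le q(u)-\frac{\|s\|^2}{4\eta}+\eta\|e\|^2.$$

*Proof.* The projection gives $\langle\nabla q(u)+e,s\rangle\le-\|s\|^2/\eta$. By smoothness, $q(u+s)-q(u)\le\|e\|\|s\|-\|s\|^2/(2\eta)$. Now use $\|e\|\|s\|\le\eta\|e\|^2+\|s\|^2/(4\eta)$. ∎

**Proof of Lemma 1.** Strong convexity and (3) give
$$\mu\|y^*(x)-y^*(x')\|\le\|\nabla_yg(x',y^*(x))\|\le\ell\|x-x'\|,$$
$$\mu\|z^*(c)-z^*(c')\|\le\|h_z(c',z^*(c))\|\le2\ell\kappa\|c-c'\|.$$
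Hence $H(c)=h_x(c,z^*(c))$ is $4\ell\kappa^2$-Lipschitz. By (1), $\nabla\Phi(x)=H(x,y^*(x))$, which is Lipschitz with constant $4\ell\kappa^2(1+\kappa)\le8\ell\kappa^3$. The error bound follows by comparing both $h_x(w)$ and $\nabla\Phi(x)$ with $H(c)$. ∎

## B Estimator Error Bounds

**Proof of Lemma 2.** By Taylor's formula, each coordinate difference has error at most $L\nu/2$. So each estimated gradient has error at most $\delta$. The difference quotient of exact gradients is within $\rho\tau r^2/2$ of the matrix-vector product, and estimating the two gradients adds at most $2\delta/\tau$. These two terms sum to $2r\sqrt{\rho\delta}\le2\kappa\sqrt{\ell\delta}$. ∎

**Proof of Lemma 4.** Fix $i$ and drop it from the notation. By Assumption 2, $h(w;\xi)$ has root mean square error at most $\sigma_i$, where $\sigma_y=\sigma$ and $\sigma_x=\sigma_z=2\kappa\sigma$. So a large batch estimates $\hat h(w)$ with root mean square error at most $\theta$, where $\theta=0$ for a full pass and $\theta=(\beta+\sigma_i)/\sqrt B$ otherwise.

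Let $m_t$ be the right side of (3) at $(w_t,w_{t+1})$. Each sampled difference has norm at most $m_t+2\beta$ and conditional mean $\hat h(w_{t+1})-\hat h(w_t)$. Since $1/b=p$, the numbers $V_t=\mathbb E\|v_t-\hat h(w_t)\|^2$ satisfy
$$V_0\le\theta^2,\qquad V_{t+1}\le p\theta^2+(1-p)V_t+p\,\mathbb E(m_t+2\beta)^2.$$
By induction, $V_t\le\theta^2+\sum_{k<t}p(1-p)^{t-1-k}\,\mathbb E(m_k+2\beta)^2$. Averaging over $t<T$ and summing the geometric series gives $\|v-\hat h(w)\|_T^2\le\theta^2+\|m+2\beta\|_T^2$. Therefore $\|e\|_T\le\|m\|_T+\theta+3\beta$, which implies the claim. ∎

## C Convergence Analysis

### C.1 Proof of Lemma 3

Write $S=\|Du\|_T$, $E=\|e\|_T$, $A=\|a\|_T$, $U=\|u-u^*\|_T$ and $W=S+\eta E$.

The exact projected gradient step for $q_t$ is a $(1-\eta\mu)$-contraction fixing $u_t^*$. Thus
$$\|u_t-u_t^*\|\le\|Du_t\|+\eta\|e_t\|+(1-\eta\mu)\|u_t-u_t^*\|,$$
and so $\eta\mu U\le W$. It remains to bound $W$.

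For the gaps $G_t=q_t-q_t(u_t^*)$, Lemma A.1 and (2) give
$$G_t(u_{t+1})\le G_t(u_t)-\frac{\|Du_t\|^2}{4\eta}+\eta\|e_t\|^2,\qquad G_{t+1}(u_{t+1})\le G_t(u_{t+1})+a_t\|u_{t+1}-u_{t+1}^*\|.$$
Sum the first inequality over $t<T$ and the second over $t<T-1$, and use $G_{T-1}(u_T)\ge0$. Taking expectations and applying Cauchy–Schwarz,
$$\frac{S^2}{4\eta}\le\eta E^2+AU+\frac GT.$$
Multiply by $4\eta$ and take square roots. Since $2\sqrt{\eta AU}\le2\sqrt{AW/\mu}\le W/2+2A/\mu$, we get
$$W=S+\eta E\le3\eta E+\frac W2+\frac{2A}\mu+2\sqrt{\frac{\eta G}T}.$$
The hypothesis on $E$ and $\eta\ell\le1/12$ give $3\eta E\le W/4+A/(4\mu)+3\eta N$. Hence $W\le9A/\mu+12\eta N+8\sqrt{\eta G/T}$. ∎

### C.2 Proof of Proposition 1

The initial gap of $R(c_0,\cdot)$ is at most $\frac\ell2(2r)^2\le2\ell\kappa^2=:G_z$. Put
$$M_i=N_i+\sqrt{\frac{G_i}{\eta T}}\quad(i=y,z),\qquad M=\kappa^3M_y+\kappa M_z,\qquad Q=\frac{\kappa^4}{\eta}\|Dx\|_T+M.$$
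In both applications of Lemma 3 below, Lemma 4 verifies the hypothesis on $e$.

*The variable $y$.* Take $q_t=g(x_t,\cdot)$, $K=\mathbb R^{d_2}$ and $a_t=\ell\|Dx_t\|$. Using $\|Dc\|_T\le\|Dx\|_T+\|Dy\|_T$, we obtain
$$\max\big\{\|Dc\|_T,\ \eta\mu\|y-y^*(x)\|_T\big\}\le13\big(\kappa\|Dx\|_T+\eta M_y\big)\le13\eta Q/\kappa^3.$$

*The variable $z$.* Take $q_t=R(c_t,\cdot)$, $K=\mathbb B(r)$ and $a_t=2\ell\kappa\|Dc_t\|$. Substituting the middle expression above for $\|Dc\|_T$,
$$\max\big\{\|Dz\|_T,\ \eta\mu\|z-z^*(c)\|_T\big\}\le12\big(2\kappa^2\|Dc\|_T+\eta M_z\big)\le312\eta Q/\kappa.$$

*The variable $x$.* Let $\mathcal E=\|v_x-\nabla\Phi(x)\|_T$. By Lemmas 1 and 4, and $\eta\ell\le1/12$,
$$\begin{aligned}\mathcal E&\le4\ell\kappa^2\|y-y^*(x)\|_T+\ell\|z-z^*(c)\|_T+2\ell\kappa\|Dc\|_T+\ell\|Dz\|_T+N_z\\&\le(52+312+3+26+1)Q\le\tfrac14\|v_x\|_T+400M.\end{aligned}$$
The last step uses $Dx=-\eta_xv_x$ and $\eta_x\le\eta/(1600\kappa^4)$.

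Since $\eta_x\le1/(8\ell\kappa^3)$, Lemma A.1 applies to $\Phi$. Summing it over $t<T$ gives
$$\|v_x\|_T\le2\mathcal E+2P,\qquad P=\sqrt{\Delta/(\eta_xT)}.$$
The last two displays give $\|v_x\|_T\le1600M+4P$. Therefore
$$\|\nabla\Phi(x)\|_T\le\|v_x\|_T+\mathcal E\le2400M+5P.$$
Finally, $1/\eta\le1/(\kappa^4\eta_x)$ and the definitions give $M\le3P+8(\kappa^3\bar\sigma+\kappa^3\delta+\kappa^2\sqrt{\ell\delta})$. This proves (4). ∎

### C.3 Proofs of Theorems 1 and 2 and Corollary 1

In both theorems, each of the last three terms in the parentheses of (4) is at most $\bar\epsilon$. Thus $\|\nabla\Phi(x)\|_T\le CP+3\epsilon/4$, and squaring gives (6). The stated $T$ makes $P\le\bar\epsilon$, so $\mathbb E\|\nabla\Phi(\hat x)\|^2=\|\nabla\Phi(x)\|_T^2\le\epsilon^2$.

Since $pB\le b$, the expected number of queries is $\mathcal O(d(B+bT))$. Substituting $B$, $b$ and $T=\mathcal O(\ell\Delta\kappa^4\epsilon^{-2})$ gives both bounds. ∎

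For the corollary, apply Lemma 3 to the initial phase, with $a=0$, horizon $T_0$ and initial gap $\tilde G\le\frac\ell2\|\tilde y-y^*(x_0)\|^2$. The hypothesis holds by Lemma 4 with $\eta_x=0$. Since $N_y\le5\ell/\kappa^3$,
$$\kappa^2G_y\le\frac{\kappa^4}{2\ell}\big(\mu\|y-y^*(x_0)\|_{T_0}\big)^2=\mathcal O\Big(\frac{\kappa^4N_y^2}\ell+\frac{\kappa^4\tilde G}{T_0}\Big)=\mathcal O(\ell+\tilde G).$$
Also $T_0\le T$, because $\Delta\ge\ell\ge\bar\epsilon$. So the initial phase does not change the order of the cost. ∎

## D Proof of Proposition 2

Let $\mu=2/\kappa$ be small. Choose $\phi$ with $\phi'(0)=0$ and $\phi''(y)=\mu(2+\tanh(y/\mu))$, and set
$$g(x,y)=\phi(y)-xy,\qquad f(x,y)=\frac{x^2}2+\frac x{2\mu}-y.$$
Then $\Phi'(x)=x+1/(2\mu)-1/\phi''(y^*(x))$, so $\Phi'(0)=0$ and $\Phi''\ge1$. The assumptions hold with $L=\rho=C_f=2$. Asymptotic constants below may depend on $\alpha_x,\alpha_y,\alpha_z$.

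For fixed $T$, as $\delta\to0$, the iterates converge to those of the map
$$F(x,y,z)=\Big(x-\eta_x\big(x+\tfrac1{2\mu}+z\big),\ \ y-\eta_y(\phi'(y)-x),\ \ z-\eta_z(\phi''(y)z+1)\Big).$$
No projection appears because the last coordinate has absolute value at most $(1-\eta_z\mu)|z|+\eta_z$, so $F$ preserves $\Omega=\mathbb R^2\times(-r,r)$.

Suppose that a uniform upper bound holds from some initial point in $\Omega$. Letting $\epsilon\to0$ and then $T\to\infty$ gives $\sum_t\Phi'(x_t)^2<\infty$ along its $F$-orbit. Hence $x_t\to0$. The $y$- and $z$-updates are uniform contractions in their own variables, so the orbit converges to the fixed point $\bar w=(0,0,-1/(2\mu))$.

We now use a consequence of the stable manifold theorem (Lee et al., 2019, Theorem 2). Let $F$ be a $C^1$ self-map of an open subset of Euclidean space, with everywhere invertible Jacobian. Then the initial points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set.

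On $\Omega$, the Jacobian determinant is
$$(1-\eta_x)(1-\eta_y\phi'')(1-\eta_z\phi'')+\eta_x\eta_y\eta_z\phi'''z=1+\mathcal O(\mu^2)\ne0.$$
At $\bar w$, the eigenvalues are $1+s$, where
$$(s+\eta_x)(s+2\mu\eta_y)(s+2\mu\eta_z)=-k,\qquad k=\frac{\eta_x\eta_y\eta_z}{2\mu}=\Theta(\mu^5).$$
The three shifts are $\mathcal O(\mu^2)=o(k^{1/3})$. As $\mu\to0$, the values $s/k^{1/3}$ therefore tend to the cube roots of $-1$. Two of these have positive real part, so $|1+s|>1$ for some eigenvalue when $\mu$ is small. The initial points admitting a uniform bound thus form a null set. ∎
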